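# FOR ALMOST EVERY TEACHER, EVERY STABLE MINIMUM OF A TWO-LAYER RELU NETWORK PAYS THE DENSE-NOISE RATE FOR SPARSE OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stable minimum of a two-layer ReLU network that fits sparsely corrupted responses well under squared loss is known, under suitable conditions, to have interior clean error $\widetilde O(n^{-(m+3)/(2m+3)})$. No minimax argument can show that this is sharp, because the outliers can be identified exactly. We show that the loss landscape enforces the rate anyway. Fix the dimension $m$, the step size, the corruption rate and amplitude, and a bounded input density on the unit ball that is bounded below on the ball of radius $1/2$. For almost every teacher of finite variation, with high probability, *every* differentiable stable minimum of *any* width has clean error at least $n^{-(m+3)/(2m+3)}$ on the sample, up to logarithms. We also determine what approximate criticality can gain. If the step size is small enough for the teacher and the offsets are critical up to a tolerance $n^{-\vartheta}$, $\frac12<\vartheta<1$, the best stable network has error exponent exactly $\max\{\frac{m+3}{2m+3},\,m+1-2m\vartheta\}$. On an interval, and on a ball with an arbitrarily thin groove, the lower bounds hold for the interior error itself.

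## 1 INTRODUCTION

Gradient descent with step size $\eta$ is linearly stable only at minima whose Hessian eigenvalues are at most $2/\eta$ (Wu et al., 2018). Anonymous (2027), henceforth the source paper, asks what such minima learn when a small fraction of the responses is shifted by outliers. Its Theorem 5 concerns the deep samples, those that no hyperplane separates from most of the data. A stable network with bounded outputs whose loss there reaches the teacher's has clean error $\widetilde O(n^{-\alpha_m})$, where
$$\alpha_m:=\frac{m+3}{2m+3}.$$

This is also the minimax rate under Gaussian noise (Parhi & Nowak, 2023). But the model of the source paper has no background noise. Most responses are exact, and a simple procedure recovers all the clean values (Proposition 6). The teacher itself can be stable. Neither the data nor the stability constraint forces any error.

There is therefore room for a much stronger theorem. A wide network has a vast number of activation patterns, and one of them might carry a minimum that follows the signal and ignores the outliers. A good initialization or optimizer could then select it. We ask whether such a minimum exists.

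> **Informal version of Theorems 2 and 3.** Fix the dimension, the step size and the corruption, and let the inputs have a bounded density that is bounded below near the center. For almost every teacher of finite variation, with high probability, no differentiable stable minimum of any width has clean error below $n^{-\alpha_m}$ on the sample, up to logarithms. If the step size is small enough for the teacher, the bound is attained by stable networks whose offsets are critical up to a tolerance $n^{-\vartheta}$ with $\frac{m+2}{2m+3}\le\vartheta<1$. Larger tolerances allow smaller errors, along an explicit curve.

Two things follow. The exponent cannot be improved by any choice among the stable minima, even a choice made with knowledge of the teacher. And sparsity gives no advantage: for the teacher of Theorem 4, the outliers cost what dense noise of variance $A^2\varepsilon$ would cost, where $A$ is their amplitude and $\varepsilon$ their rate.

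The proof is a dichotomy in the space of hyperplanes. At a critical point the residuals sum to zero on each side of every kink. If the kinks crowd this space at scale $\ell$, these equations force the network to absorb about $\ell^{-m}$ directions of the corruption, wherever exactly the kinks lie. If the kinks leave gaps, stability prevents the other neurons from reproducing the part of the teacher that lives in the gaps. Neither half counts neurons.

**Related work.** Mulayoff et al. (2021) and Nacson et al. (2023) turn stability into a bound on a weighted variation. Qiao et al. (2024) and Liang et al. (2025; 2026) derive statistical guarantees from it. The lower bounds in this line are minimax bounds, or show that *some* stable network overfits. Ours concerns the *best* stable minimum.

Lower bounds at a fixed target are known for least squares over a convex class with Gaussian noise (Chatterjee, 2014; Kur & Rakhlin, 2021). They concern the global minimizer. For nonconvex problems, Loh & Wainwright (2015) bound the error of all stationary points from above, and Zhang et al. (2017) exhibit a bad local minimum. We know of no earlier lower bound over all stable critical points of a multivariate network.

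We borrow four devices. "Almost every" is meant in the sense of prevalence (Hunt et al., 1992), which Fraysse (2013) used for rates of estimation. Our test functions are ridgelets (Candès, 1999). Finite differences against the distance kernel come from half-space discrepancy (Alexander, 1990; Chazelle et al., 1995). The mean-Jacobian inequality comes from the stability literature above.

**Roadmap.** Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their limits. The appendices contain all proofs.

## 2 SETUP

### 2.1 DATA AND NETWORKS

The inputs $X_1,\dots,X_n$ are i.i.d. on the unit ball $\mathbb B\subset\mathbb R^m$, $m\ge1$, with law $P$ and density $p$. We assume throughout that
$$p\le p_0\ \text{ on }\mathbb B,\qquad p\ge1/p_0\ \text{ on }\{|x|\le\tfrac12\}.$$
The responses follow the source paper:
$$Y_i=f_0(X_i)+\xi_i,\qquad \xi_i=AB_iS_i,\qquad \sigma^2:=A^2\varepsilon .$$
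The $B_i$ are Bernoulli$(\varepsilon)$ with $\varepsilon\in(0,\frac12)$, and the $S_i$ are uniform signs. They are independent of each other and of the inputs. A network of arbitrary finite width $K$ is
$$f(x)=\beta+\sum_{k\le K}v_k(w_k^\top x-b_k)_+ .$$
Its residuals are $r_i=Y_i-f(X_i)$ and its loss is $L_n=n^{-1}\sum_ir_i^2$. The *kink* of neuron $k$ is $\{w_k^\top x=b_k\}$. We write $P_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical measure, inner product and norm.

### 2.2 STABILITY AND CRITICALITY

**Definition 1 (Stable and critical networks).** Suppose no sample lies on a kink. The network is *$\eta$-stable* if $\lambda_{\max}(\nabla^2L_n)\le2/\eta$. It is *$\gamma$-critical* if
$$|\partial_\beta L_n|\le2\gamma\qquad\text{and}\qquad|\partial_{b_k}L_n|\le2\gamma|v_k|\quad\text{for all }k.$$
The set of networks of all widths with both properties is $\mathcal S(\eta,\gamma)$.

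Equivalently, $|n^{-1}\sum_{i\in I}r_i|\le\gamma$ when $I$ is the whole sample or the active set of a neuron with $v_k\ne0$. A *stable minimum* is an $\eta$-stable local minimum of $L_n$. It lies in $\mathcal S(\eta,0)$, as does every $\eta$-stable saddle point.

### 2.3 TEACHERS

The *variation* $\|f\|$ is the infimum of $\|\mu\|_{\rm TV}$ over the representations $f=\beta+\int(u^\top x-t)_+\,d\mu(u,t)$ on $\mathbb B$, with $(u,t)\in\Theta:=\mathbb S^{m-1}\times[-1,1]$. Write $x=(\bar x,x_m)$ and, for $\lambda\ge1$,
$$g_\lambda(x):=\frac{\cos(\lambda x_m)\,e^{-\lambda^2|\bar x|^2/2}}{3m\lambda^2}.$$
Then $\|g_\lambda\|\le1$ (Lemma B.4). Fix any $f_*$ of finite variation and any $s>0$, however small. *Almost every teacher* means
$$f_0=f_*+s\sum_{j\ge1}j^{-2}U_j\,g_{2^j}\tag{1}$$
for almost every draw of independent $U_j$, uniform on $[-1,1]$. This teacher does not depend on $n$.

## 3 MAIN RESULTS

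### 3.1 WHERE THE ERROR IS MEASURED

For $D\subset\mathbb B$ put $E_D(f):=\|(f-f_0)\mathbf 1_D\|_n^2$, and let $E:=E_{\mathbb B}$ be the clean error. Fix $\tau\in(0,\frac18]$ and define a slab and its core,
$$\Sigma:=\{x\in\mathbb B:|x_m|\le\tau\},\qquad\Sigma_0:=\{x\in\Sigma:|\bar x|\le\tfrac18\}.$$
Our lower bounds hold already for $E_\Sigma\le E$.

### 3.2 MAIN RESULT

For $\vartheta>\frac12$ let $\alpha_m(\vartheta):=\max\{\alpha_m,\ m+1-2m\vartheta\}$.

**Theorem 2 (Error floor over all stable critical points).** *Almost every teacher has the following property. For all fixed $\eta,A,\varepsilon$ and $\vartheta>\frac12$, with probability tending to one, every $f\in\mathcal S(\eta,n^{-\vartheta})$ satisfies*
$$E_\Sigma(f)\ \ge\ n^{-\alpha_m(\vartheta)}(\log n)^{-5m-9}.$$
*In particular, every stable minimum satisfies $E_\Sigma(f)\ge n^{-\alpha_m}(\log n)^{-5m-9}$.*

No bound on the width, the outputs or the training loss is assumed.

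**Theorem 3 (The floor is attained).** *Fix $\eta,A,\varepsilon$, a number $\vartheta\in(\frac12,1)$ and any teacher with $\eta(1+6\|f_0\|)<1$. With probability tending to one, some $f\in\mathcal S(\eta,n^{-\vartheta})$ satisfies*
$$E(f)\le n^{-\alpha_m(\vartheta)}(\log n)^{2m+2},\qquad L_n(f)\le L_n(f_0)+1/n .$$

**The two regimes.** Residual averages of order $n^{-1/2}$ are what the teacher itself leaves on half-spaces. As the tolerance falls below this level, the smallest possible error *rises*, because each finer scale of the corruption must be fitted. At $\vartheta=\frac{m+2}{2m+3}$ the error reaches $n^{-\alpha_m}$. From there on it is cheaper to give up the fine scales of the teacher.

### 3.3 DEPENDENCE ON THE PARAMETERS

A teacher chosen for the sample size removes the logarithms.

**Theorem 4 (Floor with explicit parameters).** *For $\delta\in(0,1)$ there is $c=c(m,p_0,\tau,\delta)>0$ with the following property. Fix $A,\varepsilon$ and $\eta\le\frac12$, and put*
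$$\lambda=\Big(\frac n{\eta^2\sigma^2}\Big)^{1/(2m+3)},\qquad f_0=\frac{g_\lambda}{16\eta},\qquad\gamma=\frac{c\,\sigma}{\sqrt{n\lambda}}.$$
*For all large $n$, with probability at least $1-\delta$, every $f\in\mathcal S(\eta,\gamma)$ satisfies*
$$E_\Sigma(f)\ \ge\ c\,\eta^{-2m/(2m+3)}\Big(\frac{A^2\varepsilon}n\Big)^{\alpha_m}.$$

The leading term of the source paper's remainder is $C_T^{2m/(2m+3)}(A^2\varepsilon/n)^{\alpha_m}$, up to logarithms. Its budget $C_T$ is of order $1/\eta$ when $A$ and the bounds on outputs and teacher are $O(1/\eta)$. Theorem 4 then has the same powers of $n$, $A$, $\varepsilon$ and $\eta$.

### 3.4 ROLE OF THE GEOMETRY

A point is *$T$-deep* if every closed half-space containing it holds a fraction $T$ of the sample. Let $E_T$ be the mean of $(f-f_0)^2$ over the $T$-deep samples. This is the error that the source paper bounds. Our floor applies to it as soon as the samples in the slab are deep.

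**Corollary 5 (Two-sided bound on the deep region).** *Let the inputs be uniform on $\mathbb B\setminus\{x\in\Sigma:|x|>\frac12\}$, which is the interval $[-1,1]$ when $m=1$. For every small enough fixed $T>0$, Theorems 2 and 4 hold with $E_T$ in place of $E_\Sigma$.*

*Suppose also that the teacher of Theorem 2 satisfies $\eta(1+6\|f_0\|)<1$ and $|f_0|\le M$. Then, with probability tending to one, every stable minimum with $\max_i|f(X_i)|\le M$ and deep-region loss at most the teacher's has $E_T=n^{-\alpha_m}$, up to logarithmic factors in both directions.*

The upper bound in the last sentence is the source paper's.

### 3.5 THE OUTLIERS CAN BE REMOVED

**Proposition 6 (Exact recovery).** *Given $A$ and a bound $V\ge\|f_0\|$, an estimator returns all the values $f_0(X_i)$ exactly, with probability tending to one.*

The floor is thus a property of the critical points of the squared loss, and not of the data.

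## 4 DISCUSSION

**What stability does.** The lower bounds use stability only to limit the total amplitude of the kinks that meet $\Sigma_0$. They use criticality only in the offsets and the output bias. Theorem 2 therefore also covers weight decay that leaves these parameters unpenalized, at differentiable stationary points where that amplitude stays bounded.

**The deep region of the uniform ball.** For $m\ge2$ the slab reaches the boundary. On the uniform ball we therefore prove the floor for the full-sample error, and not for $E_T$. Inequality (8) gives a trade-off: a stable minimum that beats $n^{-\alpha_m}$ by a power of $n$ on the core must lose a power of $n$ on the rest of the slab. We do not know whether such minima exist.

**Exact minima.** The networks of Theorem 3 are nearly critical in their offsets. We do not claim that they are local minima. Among exact stable minima, the best error for a teacher (1) could be larger than our floor.

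**Special teachers.** Theorem 2 allows exceptional teachers, and some exception is necessary. If $f_0=0$, the best constant is a stable minimum with error of order $\sigma^2/n$.

## A HOW TO READ THE PROOFS

Appendix B proves the dichotomy, whose two halves are Lemmas B.3 and B.5. Appendix C deduces Theorems 2 and 4. Appendix D proves Theorem 3 independently. Appendix E proves Corollary 5 and Proposition 6.

**Standard tools.** We use the inequalities of Hoeffding, Chernoff and Berry–Esseen, symmetrization, contraction, and the following VC bounds (Boucheron et al., 2013, Chapters 11 and 13). Let $\mathcal C$ be the class of intersections of two half-spaces in $\mathbb R^m$. For any points $x_1,\dots,x_M$ and independent uniform signs $S_i$,
$$\mathbb E\sup_{H\in\mathcal C}|P_n(H)-P(H)|\le\frac{C_m}{\sqrt n},\qquad\mathbb E\sup_{H\in\mathcal C}\Big|\sum_{i\le M}S_i\mathbf 1_H(x_i)\Big|\le C_m\sqrt M.\tag{VC}$$
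Half-spaces cut at most $(n+1)^{m+1}$ subsets from $n$ points.

**Conventions.** Throughout, $h:=f-f_0$, so that $r=\xi-h$ on the sample. In Appendix B the constants $c,C$ depend only on $m,p_0,\tau,\delta$. When $m=1$, an integral over $\bar x\in\mathbb R^0$ is an evaluation.

## B THE DICHOTOMY

### B.1 THE BUDGET

Let $\Gamma(f):=\sum|v_k||w_k|$, summed over the neurons whose kink meets $\Sigma_0$.

**Lemma B.1 (Budget without an output bound).** *With probability tending to one, every $\eta$-stable network has $\Gamma(f)\le C/\eta$.*

*Proof.* *Step 1 (the residual term).* Let $J_i$ be the parameter gradient of $f(X_i)$ and $G=n^{-1}\sum_iJ_iJ_i^\top$. Then $\nabla^2L_n=2G+\mathsf R$, where $\mathsf R$ vanishes on the $\beta$ coordinate and has one block per neuron:
$$\begin{pmatrix}0&\zeta_k^\top\\ \zeta_k&0\end{pmatrix},\qquad\zeta_k=-\frac2n\sum_ir_i\mathbf 1\{w_k^\top X_i>b_k\}(X_i,-1).\tag{2}$$
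The spectrum of $\mathsf R$ is symmetric and $G\succeq0$. Hence $\|\mathsf R\|=\lambda_{\max}(\mathsf R)\le2/\eta$, and so $\lambda_{\max}(G)\le2/\eta$.

*Step 2 (the mean Jacobian).* For $w_k\neq0$ let $\bar p_k=P_n(w_k^\top x>b_k)$ and $\bar s_k=P_n(w_k^\top x-b_k)_+/|w_k|$. The $v_k$ and $b_k$ coordinates of $\bar J=n^{-1}\sum_iJ_i$ give
$$2/\eta\ge|\bar J|^2\ge\sum_k\big(|w_k|^2\bar s_k^2+v_k^2\bar p_k^2\big)\ge2\sum_k|v_k||w_k|\,\bar p_k\bar s_k.$$
By (VC), with probability tending to one, $P_n(u^\top x\ge\frac38)\ge c$ for all unit $u$. A kink meeting $\Sigma_0$ passes within $\frac14$ of the origin. It therefore has $\bar p_k\ge c$ and $\bar s_k\ge c/8$. □

### B.2 STENCILS OF HYPERPLANES

Put $\tilde x=(\bar x,1)$. To $z=(\bar z,z_m)\in\mathbb R^m$ we attach the hyperplane $\{x_m=z^\top\tilde x\}$ and the half-space $H_z=\{x_m>z^\top\tilde x\}$. A neuron with $w_k^\top e_m\ne0$ has a kink of this form, and we call $z$ its *position*. Let
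$$\mathcal Y:=\{y\in\mathbb N_0^m:|y|_1\le m+1\}\cup\{y_*\},\qquad y_*:=(m+2)e_m .$$
For $\ell>0$, a *stencil* is a set $Q=z_Q+\ell\mathcal Y$ with $z_Q\in(m+3)\ell\,\mathbb Z^m$ that is contained in $\{|z|\le\tau/4\}$. Its points are *nodes*. Stencils are disjoint, and for small $\ell$ their number satisfies $c\ell^{-m}\le N\le C\ell^{-m}$.

Fix a small $\kappa\le\frac14$, to be chosen in Lemma B.3. A node is *occupied* if some neuron with $v_k\ne0$ has its position within $\kappa\ell$ of it. A stencil is *full* if all its nodes are occupied.

**Weights.** Move each $y\in\mathcal Y$ to a point $y'$ with $|y'-y|\le\kappa$. Define weights $d_y$ by
$$d_{y_*}=1,\qquad\sum_yd_y\,\mathsf p(y')=0\quad\text{for all polynomials $\mathsf p$ of degree at most }m+1.$$
The set $\mathcal Y\setminus\{y_*\}$ is unisolvent for these polynomials. So for $\kappa$ small in terms of $m$ the weights exist uniquely, and $|d_y-d_y^0|\le C\kappa$, where $d^0$ corresponds to $y'=y$. By uniqueness, $d^0$ is the finite difference of order $m+2$ in the direction $e_m$. Put
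$$\phi_Q:=\sum_yd_y\mathbf 1_{H_{z_Q+\ell y'}},\qquad\phi_Q^0:=\sum_yd^0_y\mathbf 1_{H_{z_Q+\ell y}} .$$
The displacements may differ from stencil to stencil. The weights sum to zero and $|\tilde x|\le\sqrt2$ on $\mathbb B$, so both functions vanish on $\mathbb B\setminus\Sigma$.

**Lemma B.2 (Almost orthogonality).** *For all displacements and all $s_Q\in\{-1,0,1\}$, the function $\phi=\sum_Qs_Q\phi_Q$ satisfies $P\phi^2\le CN\ell$.*

*Proof.* For weights $d_i$ and $d'_j$ that each sum to zero,
$$\int_{\mathbb R}\sum_id_i\mathbf 1\{t>a_i\}\sum_jd'_j\mathbf 1\{t>a'_j\}\,dt=-\frac12\sum_{i,j}d_id'_j|a_i-a'_j|.$$
The map $\bar x\mapsto\tilde x/|\tilde x|$ onto a hemisphere has Jacobian $|\tilde x|^{-m}$. Hence $\int|z^\top\tilde x|\,|\tilde x|^{-m-1}d\bar x=c_m|z|$ for a constant $c_m$. Writing $z_i,z'_j$ for the displaced nodes of two stencils $Q,Q'$, we obtain
$$\int_{\mathbb R^m}\phi_Q\phi_{Q'}\,|\tilde x|^{-m-1}dx=-\frac{c_m}2\sum_{i,j}d_id'_j\,|z_i-z'_j|.$$
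Let $\Delta=|z_Q-z_{Q'}|$. If $\Delta\le C\ell$, the right side is $O(\ell)$. Otherwise expand $z\mapsto|z-z'_j|$ to degree $m+1$ around $z_Q$. The weights annihilate the polynomial, and the remainder is $O(\ell^{m+2}\Delta^{-m-1})$.

In both cases the integral is at most $C\ell(1+\Delta/\ell)^{-m-1}$ in absolute value. These bounds sum over $Q'$ to $C\ell$. Finally $p\le C|\tilde x|^{-m-1}$ everywhere. □

### B.3 CROWDED KINKS FIT THE OUTLIERS

**Lemma B.3.** *There are $\kappa,c_0,C_0>0$, depending only on $m,p_0,\tau,\delta$, with the following property. Suppose*
$$\ell\le c_0,\qquad\varepsilon n\ell\ge C_0,\qquad\sqrt n\ge\ell^{-m-1},\qquad\gamma\le c_0\sigma\sqrt{\ell/n}.\tag{3}$$
*With probability at least $1-\delta/2$, every $\gamma$-critical network with at least $N/2$ full stencils has $E_\Sigma\ge c\,\sigma^2\ell^{-m}/n$.*

*Proof.* Put $\omega=\sigma\sqrt{\ell/n}$.

*Step 1 (the reference statistic is large).* The function $\phi_Q^0$ is bounded by $C$ and equals $\pm1$ on $\{0<x_m-z_Q^\top\tilde x\le\ell\}$, a set of probability at least $c\ell$. So the variables $\xi_i\phi_Q^0(X_i)$ are i.i.d., centered, bounded by $CA$, and of variance at least $c\sigma^2\ell$. By Berry–Esseen,
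$$\mathbb P\big(|\langle\xi,\phi_Q^0\rangle_n|<2c_1\omega\big)\le Cc_1+C(\varepsilon n\ell)^{-1/2}\le\delta/32$$
for small $c_1$ and large $C_0$.

*Step 2 (displacements change it little).* For $|z'-z|\le t$, the half-spaces $H_z$ and $H_{z'}$ differ in $\mathbb B$ only on a fixed slab of probability at most $Ct$. That slab contains at most $C\varepsilon nt$ outliers in expectation. Condition on the inputs and the $B_i$, apply (VC) to the signs of these outliers, and use Jensen's inequality:
$$\mathbb E\sup_{|z'-z|\le t}|\langle\xi,\mathbf 1_{H_{z'}}-\mathbf 1_{H_z}\rangle_n|\le C\sigma\sqrt{t/n}.$$
Since $\sum_y(d_y-d_y^0)=0$,
$$\phi_Q-\phi_Q^0=\sum_yd_y\big(\mathbf 1_{H_{z_Q+\ell y'}}-\mathbf 1_{H_{z_Q+\ell y}}\big)+\sum_y(d_y-d_y^0)\big(\mathbf 1_{H_{z_Q+\ell y}}-\mathbf 1_{H_{z_Q}}\big).$$
Hence $\mathbb E\sup|\langle\xi,\phi_Q-\phi_Q^0\rangle_n|\le C\sqrt\kappa\,\omega$, where the supremum is over all displacements. Choose $\kappa$ so that this is at most $c_1\omega\delta/32$.

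*Step 3 (the event).* Call $Q$ *good* if $|\langle\xi,\phi_Q\rangle_n|\ge c_1\omega$ for all displacements. By Steps 1 and 2, each stencil fails to be good with probability at most $\delta/16$. By Markov's inequality and (VC), with probability at least $1-\delta/2$, at least $3N/4$ stencils are good and $\sup_{\mathcal C}|P_n-P|\le C/\sqrt n$. This event does not refer to any network.

*Step 4 (a test function).* Take a network as in the statement. At least $N/4$ stencils are both good and full. In each of them, displace the nodes to the positions of occupying neurons.

On the sample, each resulting half-space is the active set of a neuron or its complement. Criticality gives $|\langle r,\phi_Q\rangle_n|\le C\gamma$. For small $c_0$ it follows that $|\langle h,\phi_Q\rangle_n|\ge c_1\omega/2$. Choose the signs $s_Q$ accordingly, with $s_Q=0$ on the other stencils. Then
$$\langle h,\phi\rangle_n\ge c_1N\omega/8 .$$

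*Step 5 (its empirical norm).* The function $\phi$ combines at most $CN$ half-space indicators with bounded coefficients. By Lemma B.2 and Step 3,
$$\|\phi\|_n^2\le CN\ell+CN^2/\sqrt n\le CN\ell,$$
because $N/\ell\le C\ell^{-m-1}\le C\sqrt n$. Since $\phi$ vanishes at the samples outside $\Sigma$, Cauchy–Schwarz gives $E_\Sigma\ge cN\omega^2/\ell=cN\sigma^2/n$. □

### B.4 GAPS MISS THE SIGNAL

Take $\Lambda\in2\pi\mathbb N$ and a frequency $\lambda$, and set $\ell=\Lambda/\lambda$. Fix a smooth, even, nonzero $\varrho\ge0$ supported in $[-1,1]$. Fix a smooth $\chi:\mathbb R^{m-1}\to[0,1]$ supported in $\{|\bar x|\le\frac18\}$, with $\chi(0)=1$. With $q=\varrho^{(2m+2)}$, define at each node
$$\psi_z(x):=\chi(\bar x)\,q\big(\lambda(x_m-z^\top\tilde x)\big).$$
For small $\ell$ it is supported in $\Sigma_0$. It integrates to zero against every function that is affine in $x_m$.

**Lemma B.4 (Ridgelet estimates).** *Let $\ell$ be small and let $z$ be a node.*

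*(i) For every node $z'$, $\ |\int\psi_z\psi_{z'}|\le C\lambda^{-1}(1+\lambda|z-z'|)^{-2m}$.*

*(ii) For a neuron at position $z'$, $\ |\int\psi_z\,(w^\top x-b)_+|\le C|w|\lambda^{-2}(1+\lambda|z-z'|)^{-2m}$.*

*(iii) $|\int\psi_z\,g_\lambda|\ge c\lambda^{-m-2}$. Moreover $\|g_\lambda\|\le1$ for every $\lambda\ge1$.*

*Proof.* Let $F$ be smooth and supported in $[-2,2]$, and let $\chi_1$ be $\chi$ or $\chi^2$. We claim that
$$\Big|\int\chi_1(\bar x)F^{(2m)}(\lambda z^\top\tilde x)\,d\bar x\Big|\le C_F(1+\lambda|z|)^{-2m}\qquad\text{for all }z\in\mathbb R^m.\tag{4}$$
The integral is bounded, and it vanishes unless $\lambda|z_m|\le2+\lambda|\bar z|$. If $\bar z\neq0$, integrating by parts $2m$ times along $\bar z$ bounds it by $C(\lambda|\bar z|)^{-2m}$. This proves (4).

(i) Integrate in $x_m$ and apply (4) at $z-z'$ with $F(s)=\int q(t)\varrho''(t+s)\,dt$.

(ii) Up to an affine function, the neuron equals $|w^\top e_m|(x_m-z'^\top\tilde x)_+$. Two integrations by parts give
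$$\int q\big(\lambda(x_m-z^\top\tilde x)\big)(x_m-z'^\top\tilde x)_+\,dx_m=\lambda^{-2}\varrho^{(2m)}\big(\lambda(z'-z)^\top\tilde x\big).$$
Apply (4) with $F=\varrho$.

(iii) The function $q$ is even, and $\hat q:=\int q\cos=\pm\int\varrho\cos\ne0$. At a node, $\lambda z_m\in2\pi\mathbb Z$. Hence
$$\int\psi_zg_\lambda=\frac{\hat q}{3m\lambda^{m+2}}\int\chi(y/\lambda)\,e^{-|y|^2/2}\cos(\bar z^\top y)\,dy.$$
As $\lambda\to\infty$, the last integral tends to $(2\pi)^{(m-1)/2}e^{-|\bar z|^2/2}$, uniformly in $\bar z$. Since $\lambda\ge1/\ell$, this gives the lower bound.

For the variation, let $Z$ be standard Gaussian in $\mathbb R^{m-1}$ and $\rho^2=1+|Z|^2$. Then $3m\,g_\lambda=\mathbb E\,\lambda^{-2}\cos(\lambda(x_m+Z^\top\bar x))$. Each term is $W(u^\top x)$ for a unit $u$, with $W(s)=\lambda^{-2}\cos(\lambda\rho s)$. Taylor's formula at $-1$ bounds its variation by $|W'(-1)|+\int_{-1}^1|W''|\le3\rho^2$. Finally $\mathbb E\rho^2=m$. □

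Call the teacher *$\nu$-visible* at $(\lambda,\Lambda)$ if at least $3N/4$ stencils satisfy $|\int\psi_zf_0|\ge\nu\lambda^{-m-2}$ at all their nodes.

**Lemma B.5.** *Let $\kappa$ be as in Lemma B.3. After decreasing $c_0$ and increasing $C_0$, the following holds. Let $0<\nu\le\Gamma$, let $f_0$ be $\nu$-visible with $\|f_0\|\le\Gamma$, and suppose*
$$\ell\le c_0,\qquad\Lambda^m\ge C_0\Gamma/\nu,\qquad\sqrt n\ge\Lambda^{2m}\lambda^{m+1}.\tag{5}$$
*With probability at least $1-\delta/2$, every network with $\Gamma(f)\le\Gamma$ and fewer than $N/2$ full stencils has $E_{\Sigma_0}\ge c\,\nu^2\Lambda^{-m}\lambda^{-m-3}$.*

*Proof.* *Step 1 (a test function in the gaps).* At least $N/4$ stencils are not full and satisfy the visibility bound. Pick an unoccupied node in each, and call the resulting set $\mathcal Z$. Put
$$\psi=\sum_{z\in\mathcal Z}\operatorname{sgn}\Big(\int\psi_zf_0\Big)\psi_z .$$
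Since $N\asymp\lambda^m\Lambda^{-m}$, visibility and Lemma B.4(i) give
$$\int\psi f_0\ge c\,\nu\Lambda^{-m}\lambda^{-2},\qquad\int\psi^2\le C_2\Lambda^{-m}\lambda^{m-1},\qquad|\psi|\le C\lambda^{m-1}.$$
For the last bound, there are at most $C\ell^{1-m}$ values of $\bar z$. For each of them the supports of the $\psi_z$ are disjoint, because $\ell>2/\lambda$.

*Step 2 (the network is nearly orthogonal to it).* A neuron contributes nothing to $\int\psi f$ if its kink misses the convex set $\Sigma_0$, if $w_k^\top e_m=0$, or if $v_k=0$. Any other neuron has a position $z'$ at distance more than $\kappa\ell$ from $\mathcal Z$. Since $\mathcal Z\subset\ell\mathbb Z^m$,
$$\sum_{z\in\mathcal Z}(1+\lambda|z-z'|)^{-2m}\le C(\kappa\Lambda)^{-2m}.$$
Lemma B.4(ii) now gives $|\int\psi f|\le C\Gamma\Lambda^{-2m}\lambda^{-2}$. For large $C_0$ we conclude that
$$-\int\psi h\ge c_2\,\nu\Lambda^{-m}\lambda^{-2}.$$

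*Step 3 (a truncated square).* Let $u=-(c_2/C_2)\,\nu\lambda^{-m-1}\psi$. Then $|u|\le t:=C\nu\lambda^{-2}$. The Huber function $\Phi(y):=\max_{|a|\le t}(2ay-a^2)$ is $2t$-Lipschitz and satisfies $0\le\Phi(y)\le y^2$. Therefore
$$P\,\Phi(h\mathbf 1_{\Sigma_0})\ \ge\ \frac1{p_0}\int(2uh-u^2)\ \ge\ \frac{c_2^2}{p_0C_2}\,\nu^2\Lambda^{-m}\lambda^{-m-3}.\tag{6}$$

*Step 4 (passing to the sample).* We may assume $E_{\Sigma_0}\le\Gamma^2$, since otherwise the claim holds. On $\Sigma_0$, $h$ is an affine function plus an integral of atoms $(u^\top x-t')_+$, $(u,t')\in\Theta$, against a measure of total variation at most $3\Gamma$. The integral is bounded by $6\Gamma$. So the affine function has empirical norm at most $7\Gamma$ on $\Sigma_0$.

By (5), $n$ is large when $c_0$ is small. So with probability at least $1-\delta/4$ we have $P_n[\mathbf 1_{\Sigma_0}(x,1)(x,1)^\top]\succeq cI$, and then the affine coefficients are at most $C\Gamma$.

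Thus $h\mathbf 1_{\Sigma_0}$ lies in a fixed class. Its Rademacher complexity is at most $C\Gamma/\sqrt n$, by convexity and contraction. Symmetrization, contraction and Markov's inequality show that, with probability at least $1-\delta/4$, uniformly over this class,
$$|(P_n-P)\,\Phi(h\mathbf 1_{\Sigma_0})|\le\frac{Ct\Gamma}{\sqrt n}\le\frac C{C_0}\,\nu^2\Lambda^{-m}\lambda^{-m-3}.$$
The last step uses (5). For large $C_0$ this is at most half the right side of (6). Since $E_{\Sigma_0}\ge P_n\Phi(h\mathbf 1_{\Sigma_0})$, the lemma follows. □

Every network falls under one of the two lemmas, which gives the following.

**Proposition B.6 (Dichotomy).** *Assume (3) and the hypotheses of Lemma B.5. With probability at least $1-\delta$, every $\gamma$-critical network with $\Gamma(f)\le\Gamma$ satisfies*
$$E_\Sigma\ge c\,\Lambda^{-m}\,\frac{\sigma^2\lambda^m}n\qquad\text{or}\qquad E_{\Sigma_0}\ge c\,\Lambda^{-m}\,\frac{\nu^2}{\lambda^{m+3}}.\tag{7}$$

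## C PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 4.* By Lemmas B.1 and B.4(iii) we may take $\Gamma=C/\eta$ and $\nu=c/\eta$. Fix $\Lambda\in2\pi\mathbb N$ with $\Lambda^m\ge C_0\Gamma/\nu$. It does not depend on $\eta,A,\varepsilon$ or $n$.

Since $\lambda\asymp n^{1/(2m+3)}$ and $\frac{m+1}{2m+3}<\frac12$, conditions (3) and (5) hold for large $n$. By the choice of $\lambda$,
$$\frac{\sigma^2\lambda^m}n=\eta^{-2}\lambda^{-m-3}=\eta^{-2m/(2m+3)}\Big(\frac{\sigma^2}n\Big)^{\alpha_m}.$$
Apply Proposition B.6 with $\delta/2$ in place of $\delta$, and use $E_{\Sigma_0}\le E_\Sigma$. □

*Proof of Theorem 2.* *Step 1 (visibility at every large scale).* For $j\ge1$ put $\lambda_j=2^j$, $\Lambda_j=2\pi j^5$ and $\nu_j=j^{-4}$. Let $z$ be a node for these parameters. Given the other coefficients in (1), $\int\psi_zf_0$ is an affine function of $U_j$. By Lemma B.4(iii), its slope is at least $c\,s\,j^{-2}\lambda_j^{-m-2}$ in absolute value. Hence
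$$\mathbb P_U\Big(\Big|\int\psi_zf_0\Big|<\nu_j\lambda_j^{-m-2}\Big)\le C/(sj^2).$$
A stencil has boundedly many nodes. By Markov's inequality, $f_0$ fails to be $\nu_j$-visible at $(\lambda_j,\Lambda_j)$ with probability at most $C/(sj^2)$. By Borel–Cantelli, almost every teacher is visible for all large $j$. Fix such a teacher.

*Step 2 (choosing the scale).* Let $0<a<\frac1{2m+2}$ and $\gamma\le n^{-(1+a)/2}$. Choose $j$ with $2^j\le n^a<2^{j+1}$, and take $\Gamma=\|f_0\|+C/\eta$. Then
$$\sqrt{\ell/n}\ge j^{5/2}\gamma,\qquad\Lambda_j^m\nu_j\ge j,\qquad(m+1)a<\tfrac12 .$$
So for every fixed $\delta$, conditions (3) and (5) hold for large $n$. Apply Lemma B.1 and Proposition B.6. One extra logarithm absorbs the constants, and $\delta$ is arbitrary. Hence, with probability tending to one, every $f\in\mathcal S(\eta,\gamma)$ satisfies
$$E_\Sigma\ge n^{ma-1}(\log n)^{-5m-9}\qquad\text{or}\qquad E_{\Sigma_0}\ge n^{-(m+3)a}(\log n)^{-5m-9}.\tag{8}$$

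*Step 3 (the exponent).* Take $a=\min\{2\vartheta-1,\frac1{2m+3}\}$. Then $n^{-\vartheta}\le n^{-(1+a)/2}$ and $(m+3)a\le1-ma=\alpha_m(\vartheta)$. Both alternatives in (8) imply the theorem. For stable minima take $\vartheta=1$. □

## D STABLE NETWORKS THAT ATTAIN THE FLOOR

*Proof of Theorem 3.* Put $\gamma=n^{-\vartheta}$, $a=\min\{2\vartheta-1,\frac1{2m+3}\}$ and $\ell=n^{-a}/\log^2n$. Fix $V>\|f_0\|$ with $\eta(1+6V)<1$. Constants may now depend on all fixed parameters. Write $\varphi_{u,t}(x)=(u^\top x-t)_+$.

*Step 1 (moving only the offsets).* By Carathéodory's theorem, $f_0$ agrees on the sample with a finite network $\beta^0+\sum_kc_k\varphi_{u_k,t_k^0}$. Here $(u_k,t_k^0)\in\Theta$, $c_k\ne0$ and $\sum_k|c_k|\le V$. Let $f=\beta+\sum_kc_k\varphi_{u_k,t_k}$ minimize
$$L_n(f)+\gamma D,\qquad D:=\sum_k|c_k||t_k-t_k^0|,$$
over $(t,\beta)$. The objective is continuous and coercive, so a minimizer exists.

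Moving $t_k$ from outside $[-1,1]$ to the nearest endpoint changes $f$ on $\mathbb B$ by a constant, which $\beta$ absorbs, and lowers $D$. Hence all $t_k\in[-1,1]$. Comparison with $(t^0,\beta^0)$ gives $L_n(f)\le L_n(f_0)$ and
$$\|h\|_n^2+\gamma D\le2\langle\xi,h\rangle_n.\tag{9}$$

*Step 2 (criticality).* Optimality in $\beta$ gives $\sum_ir_i=0$. Both $f$ and $f_0$ are $V$-Lipschitz, so $\max_i|r_i|\le2A+4V$. Let $R_k^>$ and $R_k^\ge$ be the inner products of $r$ with the indicators of $\{u_k^\top x>t_k\}$ and $\{u_k^\top x\ge t_k\}$. The one-sided derivatives in $t_k$ give
$$2c_kR_k^>\ge-\gamma|c_k|,\qquad2c_kR_k^\ge\le\gamma|c_k|.$$
Almost surely no hyperplane contains more than $m$ samples, so $|R_k^>-R_k^\ge|\le C/n$. Since $\vartheta<1$, we get $|R_k^>|\le3\gamma/4$ for large $n$.

*Step 3 (a subspace for the coarse scales).* Take an $\ell$-net of $\Theta$ in the metric $|u-u'|+|t-t'|$, with at most $C\ell^{-m}$ points. Consider the sample vectors of the constants and of the functions $\mathbf 1\{u'^\top x>t'\}\times(\text{affine})$, for $(u',t')$ in the net. Let $\Pi$ be the orthogonal projection onto their span.

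By Chernoff's bound, with probability tending to one, each slab $\{|u'^\top x-t'|\le\ell\}$ of the net holds at most $Cn\ell$ samples. Let $(u,t)\in\Theta$ have nearest net point $(u',t')$. The pairs
$$\mathbf 1\{u^\top x>t\},\ \ \mathbf 1\{u'^\top x>t'\}\qquad\text{and}\qquad\varphi_{u,t},\ \ (u^\top x-t)\mathbf 1\{u'^\top x>t'\}$$
differ only on that slab, by at most $1$ and $\ell$ respectively. Hence
$$\|(I-\Pi)\mathbf 1\{u^\top x>t\}\|_n\le C\ell^{1/2},\qquad\|(I-\Pi)\varphi_{u,t}\|_n\le C\ell^{3/2}.$$
Condition on the inputs. Apply Hoeffding's inequality, with a union bound over the half-space patterns and over a $1/n$-net of $\Theta$. With $\omega:=C\sqrt{\ell\log n/n}$, which satisfies $\omega\ell\gg1/n$, we obtain, with probability tending to one and for all $(u,t)\in\Theta$,
$$|\langle(I-\Pi)\xi,\mathbf 1\{u^\top x>t\}\rangle_n|\le\omega,\qquad|\langle(I-\Pi)\xi,\varphi_{u,t}\rangle_n|\le\omega\ell .$$
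Also $\mathbb E\|\Pi\xi\|_n^2\le C\ell^{-m}/n$. So $\|\Pi\xi\|_n^2\le n^{ma-1}(\log n)^{2m+1}$ with probability tending to one.

*Step 4 (the error).* On the sample, $h$ is a constant plus $\sum_kc_k(\varphi_{u_k,t_k}-\varphi_{u_k,t_k^0})$. Each difference equals $\int_{t_k}^{t_k^0}\mathbf 1\{u_k^\top x>t\}\,dt$. Step 3 and (9) therefore give
$$\|h\|_n^2+\gamma D\le2\|\Pi\xi\|_n\|h\|_n+2\omega\min\{D,\,2V\ell\}.$$
If $a=2\vartheta-1$, then $2\omega\le\gamma$ for large $n$, and so $\|h\|_n^2\le4\|\Pi\xi\|_n^2$. If $a=\frac1{2m+3}$, then $\|h\|_n^2\le4\|\Pi\xi\|_n^2+8V\omega\ell$, and $\omega\ell=o(n^{-\alpha_m})$. In both cases, for large $n$,
$$E(f)\le\tfrac12n^{-\alpha_m(\vartheta)}(\log n)^{2m+2}.$$

*Step 5 (leaving the kinks).* Increase every $t_k$ by a sufficiently small amount. The active sets do not change, no sample remains on a kink, and the residuals change continuously. The new network is $\gamma$-critical and obeys both bounds of the theorem.

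*Step 6 (stability).* Parametrize it by $v_k=\operatorname{sgn}(c_k)|c_k|^{1/2}$ and $(w_k,b_k)=|c_k|^{1/2}(u_k,t_k)$. Since $t_k\ge-1$,
$$|J_i|^2\le1+\sum_k|c_k|(4+2)\le1+6V.$$
In (2), substitute $r=\xi-h$ and apply Hoeffding's inequality over the half-space patterns. This gives $\max_k|\zeta_k|\le C\|h\|_n+C\sqrt{\log n/n}$ with probability tending to one. Hence $\lambda_{\max}(\nabla^2L_n)\le2(1+6V)+o(1)<2/\eta$. □

## E THE DEEP REGION AND EXACT RECOVERY

*Proof of Corollary 5.* Every sample in $\Sigma$ satisfies $|x|\le\frac12$. A closed half-space containing such a point contains a cap $\{u^\top x\ge\frac12\}$. Each such cap has probability at least some $c>0$, uniformly in $u$. Let $T\le c/2$. By (VC), with probability tending to one, all points with $|x|\le\frac12$ are $T$-deep. Then $E_T\ge E_\Sigma$ for every $f$, and a constant fraction of the sample is deep. This proves the first claim.

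For the upper bound we use Lemma 4, Theorem 5 and Lemma C.3 of the source paper, in the following form. Let $g^{\min}$ be the infimum, over hyperplanes through a $T$-deep point and over their two open sides, of
$$(\text{sample fraction})^2\times(\text{mean distance to the hyperplane})\times\sqrt{1+|\text{centroid}|^2}.$$
Suppose $g^{\min}$ is bounded below, a constant fraction of the sample is deep, $|f_0|\le M$, and $\|f_0\|\le(1/\eta-1)/(2g^{\min})$. Then, with probability tending to one, every $\eta$-stable network with outputs bounded by $M$ on the sample and deep-region loss at most the teacher's has $E_T=\widetilde O(n^{-\alpha_m})$.

A hyperplane through a deep point has a fraction $T$ of the sample on each closed side. By (VC) and the density bound, at most a fraction $T/2$ lies within distance $c'T$ of it, for a small $c'>0$. Hence $g^{\min}\ge c'T^3/4$. One open side holds at most half the sample, so $g^{\min}\le\frac14\cdot2\cdot\sqrt2<1$. The condition on $\|f_0\|$ then follows from $\eta(1+6\|f_0\|)<1$. □

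*Proof of Proposition 6.* We may assume $V>0$. Let $\bar Y_i$ be the mean of the responses whose inputs lie within $A/(4V)$ of $X_i$. The support of $P$ is compact, so balls of this radius centered in it have probability bounded below. With probability tending to one, each of these means therefore uses at least $cn$ samples.

The teacher is $V$-Lipschitz. Hoeffding's inequality and a union bound give $\max_i|\bar Y_i-f_0(X_i)|\le A/4+o(1)$, with probability tending to one. The integer nearest to $(Y_i-\bar Y_i)/A$ is then $B_iS_i$ for every $i$. Subtracting $AB_iS_i$ from $Y_i$ returns $f_0(X_i)$. □
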